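# OPTIMAL TWO-SAMPLE AND ANOVA TESTS FOR HIGH DIMENSIONAL MEANS AGAINST NON-GAUSSIAN LOCATION SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much power can a test for the equality of high dimensional means gain from non-normality, if it must keep its level when the populations differ in variance, shape and dependence? We answer this for location shifts of a smooth density with precision matrix $\Omega$ and Fisher information matrix $J$, under logarithmic Sobolev and bandable dependence conditions and with $\log p=o(n)$. Against dense shifts with independent centered coordinates, the asymptotic power envelope over all valid tests is the Gaussian envelope with $\operatorname{tr}(\Omega^2)$ replaced by $\operatorname{tr}(2J\Omega-\Omega^2)$. For standardized IID coordinates with Fisher information $\mathcal I$, the efficiency relative to the Chen–Qin test is $\sqrt{2\mathcal I-1}$. Unless the data are normal, this lies strictly between the classical semiparametric value 1 and the parametric value $\mathcal I$. A test built on an estimated score attains the envelope without knowing the density, and keeps its level under a fourth moment weak dependence condition. Against sparse, randomly located shifts, a multi-level thresholding test attains the optimal detection boundary, which is determined by $J$ alone. Both results extend to ANOVA with a fixed number of groups.

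*Key words and phrases.* ANOVA, detection boundary, Fisher information, large $p$ small $n$, power envelope, score matching, two-sample tests for means.

**1. Introduction.** Groups of subjects are routinely compared on many more variables than there are subjects, and the measurements are seldom normal. Suppose that independent samples of sizes $n_1$ and $n_2$ come from $p$-variate distributions $F_1$ and $F_2$, with means $\mu_b$ and covariances $\Sigma_b$. The hypotheses are
$$H_0:\mu_1=\mu_2\qquad\text{versus}\qquad H_1:\mu_1\ne\mu_2.\tag{1.1}$$
Under $H_0$ the two distributions may differ in all other respects.

For dense differences, the standard procedures are the $L_2$ tests of Bai and Saranadasa (1996) and Chen and Qin (2010) (CQ). For sparse differences, Ingster (1997) and Donoho and Jin (2004) found the Gaussian detection boundary, and Hall and Jin (2010) showed that multiplying the data by the precision matrix $\Omega$ lowers it. Cai, Liu and Xia (2014) used this transformation in a max-norm test. Chen, Li and Zhong (2019) (CLZ) combined it with the multi-level thresholding of Zhong, Chen and Xu (2013). They obtained detection boundaries for their two-sample and ANOVA tests with sub-Gaussian data and estimated $\Omega$. Recent work optimizes covariance shrinkage in quadratic forms (Robinson and Latimer (2025)) and finds maximin power for Gaussian samples (Wang (2026)).

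The power of these procedures is governed by second moments, whether or not the data are normal. There is a classical reason to expect nothing more. If the null hypothesis includes equal or symmetric shapes, $\Omega$ can be replaced by the larger Fisher information $J$ (Stein (1956), Stone (1975), Bickel (1982)); see Wang, Peng and Li (2015) and Zschetzsche et al. (2026) for related gains. Under (1.1) alone, however, the efficient information is $\Omega$. In fixed dimension, no valid test is locally more powerful against a given shift than a linear test on the sample means (van der Vaart (1998), Chapter 25; see also Zhu and Duchi (2026)). CLZ asked whether the benefit of transforming by $\Omega$ survives for non-Gaussian data. We ask what the best possible test for such data is.

We show that $\Omega$ is not the limit when $p\to\infty$ and the direction of the shift is unknown, and we find the limit. The alternatives are location shifts of a smooth, weakly dependent density, as specified in (C3) and (C4) below. For standardized IID coordinates with Fisher information $\mathcal I$, the results are as follows. Efficiency is the factor by which the squared signal can be reduced, relative to the corresponding test on sample means.

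| Shift | Best efficiency of a test valid under (1.1) |
|---|---|
| given direction, fixed $p$ (classical) | $1$ |
| dense, independent centered coordinates (Theorems 1–3) | $\sqrt{2\mathcal I-1}$ |
| sparse, randomly located (Theorem 4) | $\mathcal I$ |

A heuristic explains the second line. Let $Z_k$ be the standardized mean difference in coordinate $k$. Let $Z_k'$ be the same contrast for the part of the score that is orthogonal to the data. Under a standardized shift $u_k$, they are nearly independent, with laws $N(u_k,1)$ and $N\{(\mathcal I-1)u_k,\mathcal I-1\}$. Under $H_0$ the mean of $Z_k'$ is arbitrary, so $Z_k'$ is no evidence by itself. But $Z_kZ_k'$ has mean zero under $H_0$ and positive mean under the shift. The statistic $\sum_k(Z_k^2-1+2Z_kZ_k')$ has efficiency $\sqrt{2\mathcal I-1}$.

Our main result is that no valid test does better, and that this power is attainable when the density and its dependence are unknown. To our knowledge this envelope is new. Guiding a test by an auxiliary statistic is an old idea; see Bourgon, Gentleman and Huber (2010) and Cai, Sun and Wang (2019) for multiple testing, and Kotekal (2021) for sparse detection with side information. We also borrow score matching from Hyvärinen (2005), estimation of the score on a small subsample from Bickel (1982), selection followed by testing on fresh data from Cox (1975), and the truncated second moment method from Ingster (1997).

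Section 2 gives the envelope and Section 3 a test that attains it. Section 4 treats sparse signals, Section 5 covers ANOVA, and Section 6 discusses the limits of the results. All proofs are in the Appendix.

**2. Power envelope for dense signals.** Pool the observations as $X_1,\dots,X_N$, let $b(i)$ be the group of $X_i$, and put $n=n_1n_2/N$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For vector-valued maps $\phi$ and $\psi$, define
$$Q(\phi,\psi)=\sum_{i\ne j}a_{ij}\,\phi(X_i)^T\psi(X_j),\qquad a_{ij}=\begin{cases}\dfrac{N-n_b}{N(n_b-1)},& b(i)=b(j)=b,\\[2mm] -1/N,& b(i)\ne b(j).\end{cases}\tag{2.1}$$
Then $Q(\phi):=Q(\phi,\phi)$ is $n$ times the CQ statistic of the transformed data. If $\phi_b$ and $\psi_b$ are the means in group $b$, then $EQ(\phi,\psi)=n(\phi_1-\phi_2)^T(\psi_1-\psi_2)$.

Let $\mathcal N_k=\{l:|l-k|\le w\}$ be the window of width $w$ around coordinate $k$. Below, $C_0$ and $\nu$ are positive constants.

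(C1): $N,p\to\infty$, each $n_b/N$ is bounded away from zero, and $\log p=o(N)$.

(C2): For each $b$, each $w\ge1$, each $a\in\mathbb R^p$ and all 1-Lipschitz functions $\phi_k$ of the coordinates in $\mathcal N_k$,
$$\Big[E_{F_b}\Big\{\sum_ka_k(\phi_k-E_{F_b}\phi_k)\Big\}^4\Big]^{1/4}\le C_0w^{C_0}|a|.$$

A test has *asymptotic level* $\alpha\in(0,1/2)$ if its rejection probability has $\limsup$ at most $\alpha$ along every sequence of distributions satisfying $H_0$ and (C2), for any fixed $C_0$. Condition (C2) does not relate $F_1$ to $F_2$, and it allows discrete and skewed data. By the covariance inequality for mixing sequences (Doukhan (1994)), it holds if the coordinates are uniformly sub-Gaussian and exponentially $\alpha$-mixing in their given order.

Under the alternative, $F_b$ has density $f(\cdot-\mu_b)$. Here $f=e^{-V}$ has mean zero, covariance $\Sigma$ and precision matrix $\Omega=(\omega_{kl})$. The weighted mean $\mu=\sum_bn_b\mu_b/N$ is fixed, and $u=\sqrt n(\mu_1-\mu_2)$ is the standardized signal. Subscripts on $V$ denote partial derivatives.

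(C3): $V\in C^3(\mathbb R^p)$, $\|\nabla^2V\|\le C_0$ and $|\nabla^2V(x)-\nabla^2V(x')|\le C_0|x-x'|$. Every tilted density $f_\eta\propto e^{\eta^Tx}f(x)$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(h^2)\le2C_0E|\nabla h|^2$.

(C4): $|\omega_{kl}|+|V_{kl}(x)|+|V_{kkl}(x)|\le B_{kl}:=C_0(1+|k-l|)^{-1-\nu}$ for all $k,l,x$.

(C5): The $u_k$ are IID with mean zero and variance $\tau$, where $\tau\sqrt p\to t\in(0,\infty)$. Either they are Gaussian, or $|u_k|\le a_p$ with $a_p\to0$.

For Gaussian $f$, (C3) and (C4) amount to the bandable covariance class of CLZ (Jaffard (1990)). In general they allow nonlinear dependence. They also cover the model $X=\Gamma Z$ when $\|\Gamma\|$ is bounded, the entries of $\Gamma^{-1}$ decay like $B_{kl}$, and the standardized IID innovations have density $e^{-V_0}$. Here $V_0$ is any bounded perturbation of a uniformly convex function that has bounded, continuous second and third derivatives. Condition (C5) includes the random effects model. It also includes signals with random signs on a fraction $p^{-\beta}$ of the coordinates, for every $\beta\in[0,1/2)$.

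Split the score $\ell=\nabla V$ into its linear part $y(x)=\Omega x$ and the remainder $v=\ell-y$. With $J=E_f\ell\ell^T$, integration by parts gives
$$\operatorname{Cov}_f(y)=\Omega,\qquad\operatorname{Cov}_f(y,v)=0,\qquad\operatorname{Cov}_f(v)=J-\Omega.\tag{2.2}$$
Thus $J\succeq\Omega$, with equality only for Gaussian $f$. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile. Power is always averaged over the law of the signal.

THEOREM 1. *Assume (C1) and (C3)–(C5). Every test of asymptotic level $\alpha$, even one that uses $f$, $\mu$ and the law of $u$, has power at most*
$$\Phi\Big(-z_\alpha+\tau\sqrt{\operatorname{tr}(2J\Omega-\Omega^2)/2}\Big)+o(1).\tag{2.3}$$

The calculations in the Appendix show that three benchmark tests have power of the same form, with a different quantity in place of the trace. It is $p^2/\operatorname{tr}\Sigma^2$ for the CQ test and $\operatorname{tr}\Omega^2$ for the transformed statistic $Q(y)$. It is $\operatorname{tr}J^2$ for the Neyman–Pearson test of the simple null hypothesis that both samples have density $f(\cdot-\mu)$. We have
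$$p^2/\operatorname{tr}\Sigma^2\le\operatorname{tr}\Omega^2\le\operatorname{tr}(2J\Omega-\Omega^2)=\operatorname{tr}J^2-\operatorname{tr}(J-\Omega)^2\le\operatorname{tr}J^2,$$
and the last two inequalities are strict unless $f$ is Gaussian.

In the model $X=\Gamma Z$ we have $J=\mathcal I\Omega$, where $\mathcal I$ is the Fisher information of an innovation. The gain over $Q(y)$ is then $\sqrt{2\mathcal I-1}$. It can be arbitrarily large, as two-component normal mixtures show. If $\mathcal I=2$, $\alpha=0.05$ and $Q(y)$ has power 0.26, the envelope is 0.53.

The proof uses a least favorable null distribution, obtained by shifting $f$ and then tilting it until its mean is restored. A direct Taylor expansion of the likelihood is difficult, because the coordinates are dependent and $|\mu_1-\mu_2|$ diverges when $p\gg n^2$. We instead identify the gradient of the mixture log-likelihood ratio with respect to the data, and then apply functional inequalities.

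**3. Score estimation and data transformation.** The trace in (2.3) suggests the statistic
$$Q(\ell)-Q(v)=Q(y)+2Q(y,v).$$
Its mean is zero under $H_0$ for any linear map $y$ and any map $v$, so errors in estimating the score cause no bias.

Take
$$w=\big\lceil\min\{\log\log N,\ \log\log p,\ (N/\log p)^{1/10}\}\big\rceil,$$
and set aside $\lceil n_1/w\rceil$ observations of the first sample as a pilot. Let $\mathbb P$ be the average over the pilot and $\hat\Sigma$ its sample covariance. Let $\mathcal F_k$ consist of the $C^2$ functions of the coordinates in $\mathcal N_k$ such that
$$|\phi|\le w,\qquad|\partial_l\phi|\le\frac{\log w}{1+|k-l|},\qquad\|\nabla^2\phi\|\le w.\tag{3.1}$$

Choose $\hat\ell_k\in\mathcal F_k$ to minimize $\mathbb P(\phi^2-2\partial_k\phi)$ to within $1/w$, and put $\hat J_k=\mathbb P\hat\ell_k^2$. Let row $k$ of $\hat\Omega$ minimize $a^T\hat\Sigma a-2a_k$ over vectors $a$ supported on $\mathcal N_k$ with $|a_l|\le\log w/(1+|k-l|)$. Both problems are convex. We select their solutions by a measurable rule that commutes with translations of the data. Put $\hat y(x)=\hat\Omega x$ and $\hat v=\hat\ell-\hat y$.

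With $Q$ and $a_{ij}$ now computed from the observations outside the pilot, define
$$\hat T=Q(\hat y)+2\hat\gamma\,Q(\hat y,\hat v),\qquad\hat\gamma=\frac{p^{3/4}}{\max\{p^{3/4},Q(\hat v)\}}.\tag{3.2}$$
The factor $\hat\gamma$ damps the nonlinear term when the two shapes clearly differ.

To estimate the variance, let $\Psi=(\hat y^T,\hat v^T)^T$ and
$$M_\gamma=\begin{pmatrix}I&\gamma I\\\gamma I&0\end{pmatrix}.$$
Pair the observations of group $b$, and let $Y_{b,j}$ be the difference of $\Psi$ within pair $j$, divided by $\sqrt2$. Let $\hat t_{bb'}$ be the average of $(Y_{b,2j-1}^TM_{\hat\gamma}Y_{b',2j})^2$ over all available $j$. The test rejects $H_0$ if
$$\hat T>z_\alpha\hat\sigma,\qquad\hat\sigma^2=\frac pw+2\sum_{i\ne j}a_{ij}^2\,\hat t_{b(i)b(j)}.\tag{3.3}$$

THEOREM 2. *Under (C1), the test (3.3) has asymptotic level $\alpha$.*

THEOREM 3. *Under (C1) and (C3)–(C5), the power of the test (3.3) equals (2.3).*

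Hence (2.3) is the exact envelope. It is attained by one test that uses no knowledge of $f$, $\nu$ or the signal distribution. The shape of $f$ may vary from coordinate to coordinate, and $p$ may grow almost exponentially in $n$.

**4. Multi-level thresholding.** We now turn to sparse and faint signals.

(C6): For fixed $\beta\in(1/2,1)$ and $r>0$, each index belongs to a set $S$ independently with probability $p^{-\beta}$. The signal is $u_k=\xi_k1\{k\in S\}$, where the $\xi_k$ are arbitrary constants with $|\xi_k|^2=2r\log p$.

We use the estimated score to select coordinates and the sample means to test them. Of the observations outside the pilot, reserve $\lceil n_b/w\rceil$ from each group for testing. On the others, let $R_k$ be the between-group sum of squares of the values $\hat\ell_k(X_i)$. For $s$ and $x$ in the grid $\{0,1/w,2/w,\dots,w\}$, put
$$A_{s,x}=\bigcup\big\{\mathcal N_k:\ \hat J_k\ge x,\ R_k\ge2s\hat J_k\log p\big\}.$$
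Let $Q_A$ be the statistic (2.1) for the untransformed coordinates in $A$, computed from the reserved observations. Reject $H_0$ if
$$Q_{A_{s,x}}>|A_{s,x}|^{1/2}\log p\quad\text{for some }s,x.\tag{4.1}$$

The detection boundary is described by
$$\kappa(\beta,\rho)=\max_{0\le\theta\le1}(1+\theta)(\beta-\theta\rho),\qquad\mathcal H_p=\sum_{k=1}^pp^{-\kappa(\beta,rJ_{kk})}.$$
The equation $\kappa(\beta,\rho)=1$ is solved by the Ingster–Donoho–Jin curve $\rho=\varrho(\beta)$. This equals $\beta-1/2$ for $\beta\le3/4$ and $(1-\sqrt{1-\beta})^2$ otherwise.

THEOREM 4. *Assume (C1).*

*(a) Under $H_0$, if the $\|\Sigma_b\|$ are bounded, the rejection probability of (4.1) tends to zero.*

*(b) Under (C3), (C4) and (C6), if $\mathcal H_p\ge p^c$ for some $c>0$, the power of (4.1) tends to one.*

*(c) Under (C3), (C4) and (C6), if $\mathcal H_p\le p^{-c}$ for some $c>0$, the sum of the type I and II errors of every test is at least $1-o(1)$. This holds even for the simple null hypothesis that all observations have density $f(\cdot-\mu)$.*

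Suppose that $\max_kJ_{kk}\to J_*$ and that, for each $\varepsilon>0$, a nonvanishing fraction of the $J_{kk}$ exceed $J_*-\varepsilon$. Then the optimal boundary is
$$r=\varrho(\beta)/J_*.$$
The boundaries in Theorem 4 of CLZ involve $\omega_{kk}$ in place of $J_{kk}\ge\omega_{kk}$, and are raised further when $\Omega$ is estimated. In the model $X=\Gamma Z$, even their boundary for known $\Omega$ is improved by the factor $\mathcal I$.

Thus validity under (1.1) costs power for dense signals, but does not move the boundary for sparse ones. By part (a), rejecting when either (3.3) or (4.1) rejects gives one test of asymptotic level $\alpha$ that is optimal in both settings.

**5. Extension to ANOVA tests.** For a fixed number $m\ge2$ of populations, consider
$$H_0^*:\mu_1=\dots=\mu_m.$$
Let $q=m-1$ and $N=\sum_bn_b$. Choose vectors $c_i\in\mathbb R^q$, constant within groups, with $\sum_ic_i=0$ and $\sum_ic_ic_i^T=I_q$. Every configuration of means can be written as $\mu_{b(i)}=\mu+Uc_i$, where $U$ is a $p\times q$ matrix with rows $u_k\in\mathbb R^q$. For $m=2$, $U$ is the vector $u$ up to sign.

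Definition (2.1) and the tests (3.3) and (4.1) apply without change. In (C5), let the rows $u_k$ have covariance $\tau I_q$. In (C6), let the $\xi_k$ be arbitrary vectors in $\mathbb R^q$ with $|\xi_k|^2=2r\log p$.

THEOREM 5. *With these conventions, Theorems 1–4 hold for $H_0^*$, with $\tau$ replaced by $\tau\sqrt q$ in (2.3).*

**6. Discussion.** Under a null hypothesis on the means alone, the nonlinear part of the score cannot be used as evidence, but it does indicate where to look. Theorems 1–4 measure the value of this information.

The gain is proved against location shifts of a common density. It does not extend to all alternatives in (1.1). If the means differ through an exponential tilt, $v$ carries no first-order signal and the second term of (3.2) only adds noise. Our alternatives also need a smooth density and a known ordering of the variables, which excludes the Gamma innovations in the simulations of CLZ.

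The case $\beta=1/2$ is not covered. For IID coordinates and signals $\pm a$, we expect the squared noncentrality there to be $\cosh(\mathcal Ia^2)-\cosh\{(\mathcal I-1)a^2\}$, but we have not proved this. Finally, our tuning constants are chosen for the asymptotic theory, and we make no claim about finite samples.

## APPENDIX: TECHNICAL DETAILS

All proofs are written for general $m$, so they also prove Theorem 5. Constants $C,c>0$ may change from line to line, and we pass to subsequences along which bounded quantities converge. We take $\mu=0$ and let $P_0$ be the law under which all observations have density $f$.

**A.1. Preliminaries.** The logarithmic Sobolev inequality is preserved by translations and products. It implies the Poincaré inequality $\operatorname{Var}h\le C_0E|\nabla h|^2$, and sub-Gaussian concentration of Lipschitz functions (Bakry, Gentil and Ledoux (2014), Chapter 5). The sum in (C2) is $\sqrt{2w+1}\,|a|$-Lipschitz. Hence all translates of all $f_\eta$ satisfy (C2) with a common constant.

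Integration by parts gives $E_f(\phi\ell)=E_f\nabla\phi$ for Lipschitz $\phi$. Thus $J=E_f\nabla^2V$ and $C_0^{-1}I\preceq\Omega\preceq J\preceq C_0I$. The same bounds hold for every $f_\eta$.

We have $c_i^Tc_j=1\{b(i)=b(j)\}/n_{b(i)}-1/N$. Therefore $|c_i|\le CN^{-1/2}$, $|a_{ij}|\le C/N$ and $\sum_{i\ne j}a_{ij}^2\to q$. Let $\bar\phi=\sum_bn_b\phi_b/N$ and $\tilde\phi_i=\phi(X_i)-\phi_{b(i)}$. Since $\sum_{j\ne i}a_{ij}\phi_{b(j)}=\phi_{b(i)}-\bar\phi$,
$$\begin{aligned}Q(\phi,\psi)={}&\sum_bn_b(\phi_b-\bar\phi)^T(\psi_b-\bar\psi)\\&+\sum_i\big\{\tilde\phi_i^T(\psi_{b(i)}-\bar\psi)+\tilde\psi_i^T(\phi_{b(i)}-\bar\phi)\big\}+\sum_{i\ne j}a_{ij}\tilde\phi_i^T\tilde\psi_j.\end{aligned}\tag{A.1}$$
Suppose that $\phi$ and $\psi$ take values in $\mathbb R^d$ and have covariances of norm at most $K^2$. Then the linear part of (A.1) has variance at most $2K^2\{EQ(\phi)+EQ(\psi)\}$, and the last part has variance at most $CK^4d$.

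LEMMA 1. *Let $Y_i\in\mathbb R^{2p}$ be independent and centered, with covariances $\Xi_i$ and $E(a^TY_i)^4\le K^4|a|^4$ for all $a$. Suppose $K\ge1$ and $\log K=o\{\log\min(N,p)\}$. For symmetric $M$ with $\|M\|\le C$, let $\tilde Q=\sum_{i\ne j}a_{ij}Y_i^TMY_j$. Then*
$$\operatorname{Var}\tilde Q=2\sum_{i\ne j}a_{ij}^2\operatorname{tr}(M\Xi_iM\Xi_j),\qquad E(Y_i^TMY_j)^4\le CK^8p^2\quad(i\ne j).$$
*If $\operatorname{Var}\tilde Q\ge p/K$, then $\tilde Q/(\operatorname{Var}\tilde Q)^{1/2}$ is asymptotically standard normal.*

PROOF. The variance is a direct calculation, and $E(Y_i^TMY_j)^4\le K^4E|MY_j|^4\le CK^8p^2$. Put $h_{ij}=a_{ij}Y_i^TMY_j$. By Proposition 3.2 of de Jong (1987), a degenerate sum of this form is asymptotically normal if the sums of $Eh_{ij}^4$, $Eh_{ij}^2h_{ik}^2$ and $Eh_{ij}h_{jk}h_{kl}h_{li}$ over distinct indices are $o\{(\operatorname{Var}\tilde Q)^2\}$. The first two sums are $O(K^8p^2/N)$. Each term of the third is $O(N^{-4})$ times $\operatorname{tr}(M\Xi_iM\Xi_jM\Xi_kM\Xi_l)$, so that sum is $O(K^8p)$. ∎

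**A.2. Proof of Theorem 1.** Let $\Lambda(\eta)=\log E_fe^{\eta^TX}$. Its Hessian $\Sigma_\eta$ is the covariance of $f_\eta$ and lies between $C_0^{-1}I$ and $C_0I$. So $\nabla\Lambda(\eta)=-\delta$ has a unique solution $\eta(\delta)$. It satisfies $\eta(0)=0$ and $\nabla\eta(\delta)=-\Omega_\delta$, where $\Omega_\delta=\Sigma_{\eta(\delta)}^{-1}$.

The derivative of $\operatorname{tr}(M\Sigma_\eta)$ in a unit direction $h$ is the covariance under $f_\eta$ of $\tilde X^TM\tilde X$ and $h^T\tilde X$, where $\tilde X$ is centered. By the Poincaré inequality it is at most $C|M|$. Hence
$$|\Omega_\delta-\Omega_{\delta'}|\le C|\delta-\delta'|.\tag{A.2}$$

We compare two mixtures. In each, $U$ is drawn first, and then the $X_i$ are drawn independently from densities $g_{Uc_i}$.

- *Mixture A* is the alternative: $g_\delta=f(\cdot-\delta)$ and $U$ follows (C5). Put $\lambda=0$.
- *Mixture N* has $g_\delta=f_{\eta(\delta)}(\cdot-\delta)$, and $U$ has IID $N(0,\tau)$ entries. Put $\lambda=1$.

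In mixture N every $g_\delta$ has mean zero and satisfies (C2), so every component belongs to the null hypothesis. For either mixture, let $L$ be its density relative to $P_0$, and put $s=\ell-\lambda y$ and $T=\tau Q(s)/2$.

LEMMA 2. *Under $P_0$, $L$ is uniformly integrable and $\log L=T-\operatorname{Var}_0(T)/2+o_P(1)$.*

PROOF. Let $E_*$ refer to the joint law of $(U,X_1,\dots,X_N)$, and let $\Pi$ be the posterior law of $U$. Put
$$\mathcal L(U)=\sum_i\log\frac{g_{Uc_i}(X_i)}{f(X_i)},\qquad W=\sum_is(X_i)c_i^T.$$
Differentiation gives
$$\nabla_\delta\log g_\delta(x)=\ell(x-\delta)-\lambda\{\Omega_\delta x+\eta(\delta)\},\tag{A.3}$$
$$G(x,\delta):=\nabla_x\log\{g_\delta(x)/f(x)\}=\ell(x)-\ell(x-\delta)+\lambda\eta(\delta).$$
Thus $W=\nabla\mathcal L(0)$, and the gradient of $\log L$ in $X_i$ is $\nabla_i\log L=E_\Pi G(X_i,Uc_i)$.

Since $E_{f_\eta}\ell=\eta$, we have $|E_{g_\delta}s|\le C|\delta|$. Given $U$, the matrix $W$ is a $C$-Lipschitz function of the data with mean of norm at most $C|U|$. Hence $E_*|W|^4\le Cp^2$. We first prove
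$$\sum_iE_*\big|\nabla_i\log L-\tau\nabla s(X_i)Wc_i\big|^2\to0.\tag{A.4}$$

*Step 1: Gaussian $U$.* By (A.3),
$$\nabla\mathcal L(U)-W=-\sum_iG(X_i,Uc_i)c_i^T-\lambda\sum_i(\Omega_{Uc_i}-\Omega)X_ic_i^T.$$
The first sum has norm at most $C|U|$. When $\lambda=1$, the $X_i$ are independent and centered given $U$. By (A.2), the second sum then has conditional second moment at most $C|U|^2$. So $E_*|\nabla\mathcal L(U)-W|^2\le C\tau p$.

Let $\Pi'$ be the Gaussian law with mean $\tau W$ and covariance $\tau I$. Up to a constant, $\log(d\Pi/d\Pi')=\mathcal L(U)-\langle W,U\rangle$. Let $d_2$ be the quadratic Wasserstein distance between $\Pi$ and $\Pi'$. Talagrand's (1996) inequality and the Gaussian logarithmic Sobolev inequality give
$$d_2^2\le2\tau\,\mathrm{KL}(\Pi\,\|\,\Pi')\le\tau^2E_\Pi|\nabla\mathcal L(U)-W|^2.$$
Therefore $E_*d_2^2\le C\tau^3p\to0$.

We have $G(x,0)=0$ and $\nabla_\delta G=\nabla^2V(x-\delta)-\lambda\Omega_\delta$. This matrix is symmetric, bounded in operator norm and Lipschitz in Frobenius norm, and it equals $\nabla s(x)$ at $\delta=0$. By symmetry, the Laplacian of $G$ in $\delta$ is $\nabla_\delta\operatorname{tr}(\nabla_\delta G)$, which has norm at most $C\sqrt p$.

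Now approximate $E_\Pi G(X_i,Uc_i)$ in three steps: replace $\Pi$ by $\Pi'$, replace $\Pi'$ by its mean, and linearize in $\delta$. Under $\Pi'$, $Uc_i$ has covariance $\tau|c_i|^2I$, so the heat equation bounds the second error by $C\tau|c_i|^2\sqrt p$. Altogether,
$$\big|\nabla_i\log L-\tau\nabla s(X_i)Wc_i\big|\le C|c_i|d_2+C|c_i|^2(\tau\sqrt p+\tau^2|W|^2).$$
Since $\sum_i|c_i|^2=q$ and $\sum_i|c_i|^4\to0$, (A.4) follows.

*Step 2: bounded $U$.* Here $\lambda=0$. Let $W_k$ be row $k$ of $W$. By (C4), $|\nabla_{u_k}\mathcal L(U)-W_k|\le Ca_p$ whenever all rows of $U$ are bounded by $a_p$. So, given the data and the other rows, $u_k$ has density proportional to $\exp\{W_k^Tu_k+O(a_p|u_k|)\}$ relative to its prior.

The normalizing constant is $1+O(a_p^2e^{C|W_k|})$, and it is at least $e^{-Ca_p^2}$ by Jensen's inequality. Expanding the exponential shows that the conditional mean $\bar u_k$ and the second moment satisfy
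$$|\bar u_k-\tau W_k|\le C\tau a_pe^{C|W_k|},\qquad E_\Pi|u_k|^2\le C\tau e^{C|W_k|}.$$

Let $U^{<k}$ be $U$ with rows $k,\dots,p$ set to zero. Telescoping over $k$ and using the bound on $V_{kkl}$,
$$G_l(X_i,Uc_i)=\sum_k\big\{V_{kl}(X_i-U^{<k}c_i)\,u_k^Tc_i+O(B_{kl}|c_i|^2|u_k|^2)\big\}.$$
Under $E_\Pi$ we may replace $u_k$ by $\bar u_k$ in the leading term.

The derivative $V_{kl}$ is within $CN^{-1/4}$ of the difference quotient of $\ell_l$ in coordinate $k$ with step $N^{-1/4}$. Also, $\ell_l$ is $C$-Lipschitz in the sup-norm, and $\|U^{<k}c_i\|_\infty\le CN^{-1/2}$. Hence
$$|V_{kl}(X_i-U^{<k}c_i)-V_{kl}(X_i)|\le C\min(B_{kl},N^{-1/4}).$$
Coordinate $l$ of the error in (A.4) is therefore at most
$$C\tau|c_i|\sum_k\big\{(a_p+N^{-1/2})B_{kl}+\min(B_{kl},N^{-1/4})\big\}e^{C|W_k|}.$$
The coefficients in braces sum to $o(1)$, uniformly in $l$. Given $U$, $W_k$ is $C$-Lipschitz in the data with mean $O(a_p)$, so its exponential moments are bounded. The left side of (A.4) is thus $o(\tau^2p)=o(1)$.

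*Step 3: from gradients to the likelihood.* We have $\nabla_iT=\tau\nabla s(X_i)\sum_{j\ne i}a_{ij}s(X_j)$. With $b=b(i)$,
$$\sum_{j\ne i}a_{ij}s(X_j)-Wc_i=|c_i|^2\Big\{\frac1{n_b-1}\sum_{j\ne i,\ b(j)=b}s(X_j)-s(X_i)\Big\}.$$
This has second moment at most $C|c_i|^4p$. Put $R=\log L-T$. By (A.4),
$$E_*|\nabla R|^2\to0,\qquad E_*|\nabla\log L|^2\le C.$$
Similarly $E_0|\nabla T|^2\le C$ and $E_0T^2\le C$. The logarithmic Sobolev inequality gives $E_0(L\log L)\le C$, so $L$ is uniformly integrable.

Let $\chi(x)=e^x/(1+e^x)$, so that $\chi'(x)^2\le e^x$. For $K>0$ put $h=\chi(R)\min\{1,(2-|T|/K)_+\}$. Since $e^R=Le^{-T}$,
$$\operatorname{Var}_0h\le C_0E_0|\nabla h|^2\le Ce^{2K}E_*|\nabla R|^2+C/K^2.$$
Also $E_0\{\chi(R)-h\}^2\le C/K^2$. Letting $p\to\infty$ and then $K\to\infty$ shows that $\operatorname{Var}_0\chi(R)\to0$.

Along a subsequence, $e^R$ therefore converges in probability to a constant in $[0,\infty]$. By Lemma 1, $T$ converges in law to $N(0,\sigma_T^2)$, where $\sigma_T^2=\lim\operatorname{Var}_0T$. Uniform integrability and $E_0L=1$ force the constant to be $e^{-\sigma_T^2/2}$. ∎

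By Lemma 1 and the Cramér–Wold device, $T_A$ and $T_N$ are jointly asymptotically normal under $P_0$. By (2.2), up to $o(1)$,
$$\operatorname{Var}_0T_A=\tfrac12q\tau^2\operatorname{tr}J^2,\qquad\operatorname{Var}_0T_N=\operatorname{Cov}_0(T_A,T_N)=\tfrac12q\tau^2\operatorname{tr}(J-\Omega)^2.$$
So $T_A-T_N$ is asymptotically independent of $T_N$, with variance $\sigma^2=\lim\frac12q\tau^2\operatorname{tr}(2J\Omega-\Omega^2)>0$.

Let $\varphi$ be a test of asymptotic level $\alpha$, so that $E_0\varphi L_N\le\alpha+o(1)$. With $k=\exp(\sigma z_\alpha-\sigma^2/2)$ and $Z$ standard normal, Lemma 2 gives
$$E_0\varphi L_A\le kE_0\varphi L_N+E_0(L_A-kL_N)_+\le k\alpha+E(e^{\sigma Z-\sigma^2/2}-k)_++o(1).$$
The right side is $\Phi(\sigma-z_\alpha)+o(1)$. ∎

**A.3. Estimation of the score.** Both tests are translation invariant. In power calculations we therefore translate the data so that $\mu_1=0$. The pilot then has density $f$ and is independent of the signal.

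LEMMA 3. *Assume (C1), (C3) and (C4). There is $c>0$ such that, with probability tending to one, for all $k$,*
$$E_f(\hat\ell_k-\ell_k)^2+\operatorname{Var}_f(\hat y_k-y_k)+|\hat J_k-J_{kk}|\le w^{-c}.$$

PROOF. Integration by parts gives $E_f(\phi^2-2\partial_k\phi)=E_f(\phi-\ell_k)^2-J_{kk}$.

To approximate $\ell_k$, set its arguments outside $\mathcal N_k$ to zero, clip it at $\pm w$, and convolve with $N(0,w^{-1}I)$. For large $w$ the result is in $\mathcal F_k$. The three operations cause $L_2$ errors of orders $w^{-\nu}$, $w^{-1}$ and $w^{-1/2}$.

For $\phi\in\mathcal F_k$, the functions $\phi^2$ and $\partial_k\phi$ are bounded by $Cw^2$, are $Cw^2$-Lipschitz, and depend on $d\le2w+1$ variables. Partition $[-w^3,w^3]^d$ into cubes of side $w^{-4}$. There are $N^{o(1)}$ cubes, and the complement has probability $O(w^{-5})$. Replacing each function by a constant on each cube shows that the supremum of $|\mathbb P-E_f|$ over these functions has expectation at most $C/w$.

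By the bounded differences inequality, the supremum exceeds its mean by $1/w$ with probability at most $\exp(-cN/w^7)=o(1/p)$. A union bound proves the claims for $\hat\ell_k$ and $\hat J_k$.

For $\hat y_k$, note that $a^T\Sigma a-2a_k=\operatorname{Var}_f(a^TX-y_k)-\omega_{kk}$. Row $k$ of $\Omega$, restricted to $\mathcal N_k$, is feasible and has error variance $O(w^{-1-2\nu})$. Feasible vectors have $\ell_1$ norm $O(\log^2w)$. By sub-Gaussianity, the largest entry of $\hat\Sigma-\Sigma$ in absolute value is $O_P\{(w\log p/N)^{1/2}\}=O_P(w^{-4})$. This proves the remaining claim. ∎

**A.4. Proofs of Theorems 2 and 3.** Condition on the pilot; the bounds below are uniform in it. By (3.1) and the constraints on $\hat\Omega$, each coordinate of $\Psi$ is $C\log w$-Lipschitz, and $\Psi$ is $C\log^2w$-Lipschitz. By (C2), the centered vectors $Y_i=\Psi(X_i)-E\Psi(X_i)$ satisfy Lemma 1 with $K=Cw^{C_0+2}$. Let $\tilde Q_\gamma$ be the statistic of that lemma with $M=M_\gamma$.

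Put $D=EQ(\hat v)$ and $\gamma=p^{3/4}/\max(p^{3/4},D)$. By (A.1), $\operatorname{Var}Q(\hat v)\le CK^4(D+p)$. Hence $\hat\gamma/\gamma=1+O_P(K^2p^{-1/4})$.

Each $\hat t_{bb'}$ is a quadratic polynomial in $\hat\gamma$. Its coefficients are averages of order $N$ IID terms, with means $O(K^4p)$ and second moments $O(K^8p^2)$. Therefore
$$\hat\sigma^2=p/w+\operatorname{Var}\tilde Q_\gamma+o_P(p/w).\tag{A.5}$$

*Level.* Under the null hypothesis, $\hat y$ has the same mean in all groups. By (A.1), $Q(\hat y)$ is degenerate, and $\gamma Q(\hat y,\hat v)$ has mean zero and a linear part of variance at most $\gamma^2K^2D\le K^2p^{3/4}$. Thus
$$\hat T=\tilde Q_\gamma+O_P(K^4p^{3/8}).$$
If $\operatorname{Var}\tilde Q_\gamma\ge p/w^2$, Lemma 1 and (A.5) bound the rejection probability by $\alpha+o(1)$. Otherwise $\hat T/\hat\sigma\to0$ in probability. This proves Theorem 2.

*Power.* Fix a pilot satisfying Lemma 3 and condition on $U$. Group $b$ is shifted by a vector $\delta_b$ with $|\delta_{bk}|\le C|u_k|/\sqrt N$. Both $|U|^2$ and $\sum_k|u_k|^4$ are $O_P(\sqrt p)$.

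Consequently $D$ and $EQ(\hat y)$ are $O_P(\sqrt p\log^4w)$. So $\gamma=\hat\gamma=1$ with probability tending to one, and the linear part of $\hat T$ is $o_P(\sqrt p)$.

Let $G_0=E_f\nabla\hat v$. The Hessian bound in (3.1) gives
$$\big|E_f\hat v(X+\delta)-E_f\hat v(X)-G_0\delta\big|\le Cw^2\Big(\sum_k\delta_k^4\Big)^{1/2}.$$
By (A.1), the conditional mean of $Q(\hat y)+2Q(\hat y,\hat v)$ is therefore
$$\operatorname{tr}(U^TPUE_N)+O_P\big(w^3\sqrt{p/N}\big),\qquad P=\hat\Omega^T(\hat\Omega+2G_0).$$
Here $E_N\to I_q$ is the centered sum of squares matrix of the $c_i$ outside the pilot. As a function of $U$, the quadratic form has mean $\tau\operatorname{tr}(E_N)\operatorname{tr}P$ and variance at most $Cp\|P\|^2E|u_1|^4=o(p)$.

Integration by parts gives $G_0=\operatorname{Cov}_f(\hat v,\ell)$ and $\hat\Omega=\operatorname{Cov}_f(\hat y,\ell)$. For random vectors $A$ and $A'$,
$$|\operatorname{Cov}(A,A')|^2\le\|\operatorname{Cov}A'\|\operatorname{tr}\operatorname{Cov}A.\tag{A.6}$$
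By Lemma 3, $|G_0-(J-\Omega)|$ and $|\hat\Omega-\Omega|$ are thus $o(\sqrt p)$. Hence $\operatorname{tr}P=\mathcal T+o(p)$, where $\mathcal T=\operatorname{tr}(2J\Omega-\Omega^2)\asymp p$.

Next, for $X\sim f$, the difference between $\Psi(X+\delta_b)$ and $(y(X),v(X))$ has total variance $O_P(pw^{-c})$. By the Poincaré inequality, both vectors have covariances of norm $O(\log^4w)$. So (A.6) and (2.2) give
$$|\Xi_i-\operatorname{diag}(\Omega,J-\Omega)|=o_P(\sqrt p).$$
It follows that $\operatorname{Var}\tilde Q_1=2q\mathcal T+o_P(p)$. By Lemma 1 and (A.5), $\hat T/\hat\sigma$ is asymptotically normal with variance one and mean $\tau q\mathcal T/\sqrt{2q\mathcal T}$. This proves Theorem 3. ∎

**A.5. Proof of Theorem 4.** *Part (a).* Given the other observations, each $Q_A$ has mean zero and variance at most $C|A|$. By Chebyshev's inequality, the rejection probability is $O(w^4/\log^2p)=o(1)$.

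*Part (b).* Fix a sequence of pilots satisfying Lemma 3. The function $\kappa(\beta,\cdot)$ is 2-Lipschitz, and the grid has $p^{o(1)}$ points. So there is a grid point $x\in[1/(2C_0),2C_0]$ for which $\mathcal K=\{k:\hat J_k\ge x\}$ satisfies
$$|\mathcal K|\,p^{-\kappa}\ge p^{c-o(1)},\qquad\text{where }\kappa=\kappa(\beta,\rho),\quad\rho=\lim rx.$$
Let $\theta$ be the maximizer in the definition of $\kappa$. Its optimality conditions give
$$\kappa\ge\beta+\theta^2\rho,\qquad\kappa\ge2\beta+2\theta^2\rho-(1+\theta)^2\rho.\tag{A.7}$$
Indeed, with $g=\beta-\rho-2\theta\rho$, the two differences are $\theta g$ and $-(1-\theta)g$.

Fix a small $\zeta>0$. Take grid points $s\to s_0=\{(1+\theta)\sqrt\rho-\zeta\}^2$, and put $A=A_{s,x}$. With probability tending to one, $|S\cap\mathcal K|\sim|\mathcal K|p^{-\beta}$ and the points of $S$ are more than $2w$ apart. Condition on such an $S$.

We use Kolmogorov's exponential bounds (Stout (1974), Theorem 5.2.2). Let $Z$ be a sum of independent centered variables bounded by $b$, with $\operatorname{Var}Z\to1$. If $t\to\infty$ and $bt\to0$, then $\log P(Z\ge t)\sim-t^2/2$. Below, $b=O(w/\sqrt N)$ and $t=O(\sqrt{\log p})$.

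Suppose that $\mathcal N_k$ misses $S$. Then the values $\hat\ell_k(X_i)$ are IID with variance $\hat J_k\{1+o(1)\}$. Covering the unit sphere of contrasts by a finite net shows that $k$ is selected with probability at most $p^{-s_0+o(1)}$. The number $N_0$ of such selected indices is therefore $O_P(|\mathcal K|p^{-s_0+o(1)})$.

For $k\in S\cap\mathcal K$, let $(d_{ik})_i$ be the centered and normalized values of $\xi_k^Tc_i$ over the selection sample. Put $Z_k=\sum_id_{ik}\hat\ell_k(X_i)/\hat J_k^{1/2}$, so that $Z_k^2\le R_k/\hat J_k$. Since $E_f\partial_k\hat\ell_k=E_f\hat\ell_k\ell_k=J_{kk}+o(1)$, a Taylor expansion gives, uniformly in $k$,
$$EZ_k\ge\{1-o(1)\}\sqrt{2\rho\log p},\qquad\operatorname{Var}Z_k\to1.$$
So $k$ is selected whenever $Z_k-EZ_k\ge t:=\theta\sqrt{2\rho\log p}-1$. The probabilities that $Z_k-EZ_k$ exceeds $t$ and $t+1$ are both $p^{-\theta^2\rho+o(1)}$. For $\theta=0$ this follows from the central limit theorem.

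Let $h=\sum_{k\in S\cap\mathcal K}\min\{1,(Z_k-EZ_k-t)_+\}$. The windows are disjoint, so the Poincaré inequality gives $\operatorname{Var}h\le p^{o(1)}Eh$. By (A.7),
$$Eh=|\mathcal K|p^{-\beta-\theta^2\rho+o(1)}\ge p^{c-o(1)}.$$
Hence $N_1:=|A\cap S|\ge h\ge Eh/2$ with probability tending to one.

A selected window that meets $S$ contributes a point to $A\cap S$. Thus $|A|\le Cw^2(N_0+N_1)$. For small $\zeta$, (A.7) now gives $N_1^2/|A|\ge p^{c/2}$ with probability tending to one.

Given $A$, the statistic $Q_A$ has mean $\{1+o(1)\}N_1\,2r\log p/w$ and variance at most $C(|A|+EQ_A)$. So (4.1) holds with probability tending to one.

*Part (c).* Let $\mathcal L$ and $W$ be as in Appendix A.2 with $\lambda=0$, so that $E_0e^{\mathcal L(U)}=1$ for every $U$. All matrices $U$ below have rows of norm $O(\sqrt{\log p})$.

Block $(k,l)$ of the Hessian of $\mathcal L$ has norm at most $B_{kl}$. So, if the matrices $U_j$ have disjoint row supports,
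$$\Big|\mathcal L\Big(\sum_jU_j\Big)-\sum_j\mathcal L(U_j)\Big|\le C\log p\sum B_{kl},\tag{A.8}$$
where the last sum is over $k$ and $l$ in different supports.

Define the event
$$\mathcal E=\Big\{\max_{k,l}\Big\|\sum_ic_ic_i^TV_{kl}(X_i)-J_{kl}I_q\Big\|\le(\log p/N)^{1/4}\Big\}.$$
We have $E_fV_{kl}(X+\delta)=E_f\{\ell_k(X+\delta)\ell_l(X)\}=J_{kl}+O(\|\delta\|_\infty)$. By Hoeffding's inequality, $\mathcal E$ has probability tending to one, uniformly over these $U$. On $\mathcal E$, by (C3), uniformly over $U$ with at most two nonzero rows,
$$\mathcal L(U)=\langle W,U\rangle-\tfrac12\operatorname{tr}(U^TJU)+o(\log p).\tag{A.9}$$

Let $U^k$ have the single nonzero row $\xi_k$, and put $U^S=\sum_{k\in S}U^k$, $\lambda_k=\mathcal L(U^k)$ and $r_k=rJ_{kk}$. Let $\kappa_k=\kappa(\beta,r_k)$, with maximizer $\theta_k$.

Call $S$ *regular* if $|S|\le2p^{1-\beta}$ and $\sum_{k\ne l\in S}B_{kl}\le p^{1/2-\beta}$. This has probability tending to one. The points of a regular set are more than $2g$ apart, where now $g=\lceil(\log p)^{2/\nu}\rceil$. For a regular set, (A.8) gives $\mathcal L(U^S)=\sum_{k\in S}\lambda_k+o(1)$. Define
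$$\tilde L_S=e^{\mathcal L(U^S)}\,1\Big\{\mathcal E,\ S\text{ regular},\ \max_{k\in S}\lambda_k\le\beta\log p\Big\},\qquad\tilde L=E_S\tilde L_S.$$

For regular $S$ and $k\in S$, (A.8) and (A.9) give, on $\mathcal E$,
$$\mathcal L(U^S)+\theta_k\lambda_k=\mathcal L(U^S+\theta_kU^k)+\{\theta_k(1+\theta_k)r_k+o(1)\}\log p.$$
By Markov's inequality, $\mathcal E\cap\{\lambda_k>\beta\log p\}$ has probability at most $p^{\beta-\kappa_k+o(1)}$ under the shift $U^S$. Summing over $k\in S$ and averaging over $S$ gives $p^{o(1)}\mathcal H_p\to0$. Thus $E_0\tilde L\to1$.

For regular $S$ and $S'$, the pairs $(k,l)\in S\times S'$ with $|k-l|\le g$ form a matching $\mathcal M$. Put $s_k=(1+\theta_k)/2\le1$. On the truncation event,
$$\lambda_k+\lambda_l\le s_k\lambda_k+s_l\lambda_l+(2-s_k-s_l)\beta\log p.$$
Apply (A.9) and the inequality $(a+a')^TJ(a+a')\le2a^TJa+2a'^TJa'$. For $(k,l)\in\mathcal M$ this yields
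$$\lambda_k+\lambda_l\le\mathcal L(s_kU^k+s_lU^l)+\{2\beta-(\kappa_k+\kappa_l)/2+o(1)\}\log p.$$

Use (A.8) to combine these terms and the unmatched $\lambda_j$ into a single $\mathcal L(U^*)$, whose exponential has mean one. This gives
$$E_0\tilde L_S\tilde L_{S'}\le\{1+o(1)\}\exp\Big(\sum_{l\in S'}b_l\Big)\prod_{(k,l)\in\mathcal M}p^{2\beta-(\kappa_k+\kappa_l)/2+o(1)},$$
where $b_l=C\log p\sum_{k\in S,\,|k-l|>g}B_{kl}$. For large $p$ we have $b_l\le1$. Also $p^{-\beta}\sum_lb_l\le Cp^{1-2\beta}\log p\to0$.

Now sum over all possible matchings. For each, bound the indicator that it occurs by the indicator of $\mathcal M\subset S\times S'$, an event of probability $p^{-2\beta|\mathcal M|}$. Given this event and a regular $S$, the exponential factor has mean at most $\{1+o(1)\}e^{|\mathcal M|}$. Hence
$$E_0\tilde L^2\le\{1+o(1)\}\exp\Big(\sum_{|k-l|\le g}p^{-(\kappa_k+\kappa_l)/2+o(1)}\Big)\le\{1+o(1)\}\exp\{(2g+1)p^{o(1)}\mathcal H_p\}\to1.$$
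So $\tilde L\to1$ in $L_2(P_0)$. The likelihood ratio dominates $\tilde L$ and has mean one, so it tends to one in $L_1(P_0)$. This proves (c). ∎
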